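\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{\bf A Lower Bound for Community Detection by the $L_0$-penalized Laplacian Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Xi and Lin (2017) extract a community by maximizing a tightness criterion with size penalty $\eta$. Their consistency theorem concerns the exact maximizer in networks of polynomial degree. In practice the criterion is optimized by L0Lap, a hard-thresholded power iteration started from the constant vector. We show that consistency extends to polylogarithmic degrees for the criterion but not for the algorithm. The setting is an assortative stochastic block model on $n$ nodes with a fixed number of communities and a common expected degree $d$.

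Suppose that $\log^{10}n\le d\le\exp(\log^{1/20}n)$. For suitable $\eta$, the maximizer is exactly a community with high probability. However, if $n\eta$ is bounded and at least $2$, then with high probability the iterates of L0Lap shrink to $O(n/\sqrt d)$ nodes within $\log d$ updates and stay that small, however long the algorithm runs. The objective of its first stage converges to $(2+o(1))/\sqrt d$, the normalized spectral radius of a tree. In an example with six communities, this covers every penalty for which the criterion is consistent. The cause is a barrier in the objective at support size of order $n/\sqrt d$. The same barrier traps all sufficiently sparse nonnegative starting vectors, even those supported inside a true community.
\end{abstract}

\section{Introduction}

Community detection looks for groups of nodes that are connected more densely to each other than to the rest of a network. One approach optimizes a criterion over partitions of the nodes \citep{ng}. Another scores single sets and extracts one community at a time \citep{zlz,ks}, so that the number of communities need not be known. Both lead to combinatorial problems. Consistency is therefore often proved for the exact optimizer, under the stochastic block model (SBM) or an extension of it, while data are analyzed with an iterative heuristic.

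The method of \citet{cxl} is an example. Their tightness criterion is the fraction of the total degree of a set that stays inside it, minus $\eta$ times its size. Their theory treats the maximizer when the expected degree is at least a power of $n$. Their algorithm, L0Lap, repeatedly multiplies by the graph Laplacian and applies the hard-thresholding rule of \citet{ks}. They observe that it is sensitive to its initial value, and they start it from the constant vector. It is natural to ask whether the theory extends to sparser networks, and whether it extends to the algorithm.

Several results are known for related iterations. The truncated power method, which keeps a fixed number of entries, has guarantees from a good start \citep{yz} and with restarts \citep{kstz}. \citet[Theorem F.1]{ip} construct a matrix on which the restarted method fails for any number of iterations. For random instances, the lower bounds of \citet{cmw} and \citet{wz} cover a limited number of iterations. In block models, \citet{swm} study when randomly started variational updates reach uninformative optima, and \citet{ogp} prove an overlap gap property for modularity. Local algorithms cannot distinguish communities of equal expected degree \citep{kms}, but locality says nothing after about $\log n/\log d$ iterations. Finally, small dangling sets mislead the normalized Laplacian in very sparse graphs \citep{zr}. Such sets are absent at the degrees considered here. We know of no earlier result on the long-run behavior of L0Lap from its prescribed start.

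In this paper we determine that behavior in a range of degrees where the statistical problem is easy. We consider assortative SBMs with a fixed number of communities and a common expected degree $d$, where $\log^{10}n\le d\le\exp(\log^{1/20}n)$. With a suitable penalty, the criterion recovers a community exactly. For every bounded $n\eta\ge2$, the first set extracted by L0Lap has only $O(n/\sqrt d)$ nodes, with no limit on the number of iterations. We also show that the number of seed nodes needed to grow a community is $n/d^{\Theta(1)}$, for penalties in the range where we prove the criterion exact.

Section \ref{sec:method} describes the criterion and the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Method and Algorithm}\label{sec:method}

Let $A$ be the adjacency matrix of a graph on $\{1,\dots,n\}$, with degrees $d_i$. Put $D=\mathrm{diag}(d_1,\dots,d_n)$ and $Q=D^{-1/2}AD^{-1/2}$. For sets $S,S'$ let $e(S,S')=\sum_{i\in S,j\in S'}A_{ij}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_0$ for the size of the support of $u$.

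\subsection{The tightness criterion}

Let $W(S)=e(S,S)$ and $V(S)=\sum_{i\in S}d_i$. The tightness of a nonempty set $S$ is
\[
\psi(S)=\frac{W(S)}{V(S)}-\eta|S|.
\]
The membership vector of $S$ has entries $\sqrt{d_i/V(S)}$ on $S$ and zero elsewhere. We write $\widehat u$ for the membership vector of the support of $u$.

We parametrize the penalty by $a=n\eta$. The grid used by \citet{cxl} is $a\in\{0,1,\dots,10\}$.

\subsection{Algorithm}

For a nonnegative vector $z\ne0$, let $z^{(r)}$ retain the $r$ largest entries of $z$, with ties broken by node index. The function
\begin{equation}\label{eq:g}
g(r)=\|z^{(r)}\|-\eta r/2,\qquad 1\le r\le n,
\end{equation}
is concave, because $\|z^{(r)}\|^2$ is concave in $r$. Define $L(z)=z^{(r)}/\|z^{(r)}\|$, where $r$ is the smallest maximizer of $g$. Then $L(z)$ maximizes $u^Tz-\eta\|u\|_0/2$ over unit vectors \citep{ks}.

Put $M=Q+2n^{-1/2}I$. With the parameter values of \citet{cxl}, L0Lap has two stages.

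\emph{First stage.} Start from $u_0=n^{-1/2}(1,\dots,1)^T$ and iterate
\[
u_t=L(Mu_{t-1}).
\]
The odd and even iterates are the two alternating sequences of the original description. The stage stops at the first even $t$ with $\|u_t-u_{t-1}\|<10^{-4}$.

\emph{Second stage.} Take $u^0,v^0$ from the last two iterates of the first stage and iterate
\[
u^k=L(Mv^{k-1}+2\widehat u^{\,k-1}),\qquad v^k=L(Mu^k+2\widehat v^{\,k-1}).
\]
When $\|u^k-v^k\|<10^{-4}$, return the intersection of the two supports.

We regard both sequences as defined for all times, so our results do not assume termination. Let $S_t$ be the support of $u_t$, and put $N_t=|S_t|$ and $\sigma_t=u_t^TMu_{t-1}$. The first stage is alternating maximization of the symmetric function
\[
F(u,v)=u^TMv-\frac\eta2(\|u\|_0+\|v\|_0)
\]
over unit vectors. Hence $F_t=F(u_t,u_{t-1})$ is nondecreasing. Taking $u=v$ to be a membership vector shows that $\max F\ge\max\psi$.

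\section{Theoretical Properties}\label{sec:theory}

\begin{definition}\label{def}
Fix $K\ge2$, positive probabilities $\pi_1,\dots,\pi_K$ and a symmetric nonnegative matrix $(b_{kl})$. A network follows an equal-degree SBM with degree $d$ if the following hold.
\begin{enumerate}
\item[(A1)] The labels $c_i$ are independent, with $\PP(c_i=k)=\pi_k$. Given the labels, the edges are independent, with $\PP(A_{ij}=1)=db_{c_ic_j}/n$ for $i<j$.
\item[(A2)] $\sum_l b_{kl}\pi_l=1$ for every $k$.
\item[(A3)] $\min_k b_{kk}>\max_{k\ne l}b_{kl}$.
\end{enumerate}
\end{definition}

Throughout, the network follows this model and $\log^{10}n\le d\le n^{2/3}$. Let $G_k=\{i:c_i=k\}$ and $\rho=\max_kb_{kk}>1$. Let $a_0$ be the largest entry of $(b_{kl})$ that is smaller than $\rho$. ``With high probability'' means with probability tending to one as $n\to\infty$.

The first theorem uses standard arguments and serves as a benchmark.

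\begin{theorem}\label{thm:crit}
Fix $a\in(a_0,\rho)$. With high probability, every maximizer of $\psi$ is one of $G_1,\dots,G_K$, and $\max\psi$ is bounded below by a positive constant.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume also that $d\le\exp(\log^{1/20}n)$, and fix $a_+\ge2$. Start from the constant vector. With high probability, for every $a\in[2,a_+]$ there is a time $t_0\le\log d$ with the following properties.
\begin{enumerate}[(i)]
\item For $1\le t\le t_0$ and all $k$,
\[
N_t=(1+o(1))\frac{N_{t-1}}{a^2},\qquad |S_t\cap G_k|=(\pi_k+o(1))N_t,\qquad \|u_t-u_{t-1}\|\ge\frac12 .
\]
\item $N_t\le2n/\sqrt d$ for all $t\ge t_0$, and $\lim_{t\to\infty}F_t=(2+o(1))/\sqrt d$.
\item If the second stage starts from first-stage iterates of index at least $t_0$, all its iterates have at most $5n/\sqrt d$ nonzero entries.
\end{enumerate}
\end{theorem}

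By (i), the first stage cannot stop by time $t_0$. Any set $S$ returned by L0Lap therefore has misclassification rate
\[
\min_k\frac{|S\Delta G_k|}{|S\cup G_k|}=1-O(d^{-1/2}).
\]
The theorem holds simultaneously over $[2,a_+]$, so choosing $a$ from this interval with the help of the data makes no difference. When both theorems apply, the first stage misses the maximum of its own objective by a factor of order $\sqrt d$.

There are models in which no penalty outside such an interval is useful. Take six communities with $\pi_k=1/6$, arranged in three pairs. Let $b_{kk}=3.5$, let $b_{kl}=2.1$ within a pair, and let $b_{kl}=0.1$ otherwise. The criterion is exact for $2.1<a<3.5$. By (\ref{eq:pop}) in the Appendix, a set within $o(n)$ of a community has smaller tightness than a pair of communities if $0\le a<2$. It has smaller tightness than a single node if $a>4$. Thus, in the degree range of Theorem \ref{thm:main}, \emph{the algorithm fails at every penalty for which the criterion is consistent}.

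The failure has three phases. First the support shrinks geometrically, and it becomes small before the iteration has seen enough of the graph to favor any community. Next, rare nodes with unusually many neighbors in the support begin to sustain themselves. Tree-like vectors grow around them and raise the objective almost to $2/\sqrt d$. Finally, at a certain support size of order $n/\sqrt d$, the objective is at most $(2-a/\rho+o(1))/\sqrt d$. Since the objective never decreases, the iterates cannot cross that size again.

The last two phases also explain the effect of starting from seed nodes. Here $d$ may be anywhere in $[\log^{10}n,n^{2/3}]$.

\begin{theorem}\label{thm:seed}
Fix $0<a_-\le a_+$. There is a constant $C$ such that, with high probability, (i) and (ii) hold for all $a\in[a_-,a_+]$ and all nonnegative unit vectors $u_0$.
\begin{enumerate}[(i)]
\item If $N_0\le n/d^{C}$, then $N_t\le4n/\sqrt d$ for all $t$, and all second-stage iterates have at most $9n/\sqrt d$ nonzero entries.
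\item If $a_->3\rho/4$, the same conclusion holds whenever $N_0\le n/(Cd^{3/2})$.
\end{enumerate}
Conversely, suppose that $b_{11}=\rho$, and fix $a\in(a_0,\rho)$ and a sequence $\omega\to\infty$. There is a constant $C'$ such that the following holds with high probability.
\begin{enumerate}
\item[(iii)] If $u_0$ is the normalized indicator of any subset of $G_1$ with at least $\omega n/\sqrt d$ nodes, then $|S_t\Delta G_1|=o(n)$ for all $t\ge C'\log d$.
\end{enumerate}
\end{theorem}

Part (iii) shows that the community does attract the first stage from the other side of the barrier. Part (ii) reaches into the regime studied by \citet{cxl}. If a single community has $b_{kk}=\rho$, the penalty prescribed in their Theorem 3.1 satisfies $a\to\rho$. With that penalty, every single-node start fails for all $\log^{10}n\le d=o(n^{2/3})$.

\section{Conclusion and Discussion}\label{sec:disc}

In equal-degree SBMs, the tightness criterion remains exact at polylogarithmic degree. A guarantee for L0Lap that covers the same models must assume $d>\exp(\log^{1/20}n)$ once $d\ge\log^{10}n$, if it is to apply at the penalties for which the criterion works. Running more iterations does not remove this restriction.

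Theorem \ref{thm:main} has several limits. It concerns the first extraction, and it does not cover $a<2$, in particular the grid value $a=1$. It assumes equal expected degrees, since otherwise the first multiplication already carries information about the labels. Its degree range is nonempty only for extremely large $n$. It therefore contradicts neither the theorems nor the simulations of \citet{cxl}.

We have not located the degree at which the constant start begins to succeed, and the exponent $1/20$ is not optimized. Heuristically, update $t$ multiplies an initial imbalance of order $n^{-1/2}$ by about $\sqrt d\,a^{-t}$. The shrinking phase then amplifies it by $\exp(\Theta(\log^2d))$ in total. This suggests a transition at $d=\exp(\Theta(\sqrt{\log n}))$, which we leave as a conjecture.

\section{Appendix}

Throughout, $a\in[a_-,a_+]$ and $n$ is large. Positive constants $c,C$ may change from line to line. All error terms are uniform in $a$ and in time. Let $P_{ij}=db_{c_ic_j}/n$ and $P(S,S')=\sum_{i\in S,j\in S'}P_{ij}$.

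\begin{lemma}\label{lem:graph}
With high probability, $\big||G_k|-n\pi_k\big|\le n^{0.6}$ for all $k$, and the following hold for all nodes $i$ and sets $S,S'$.
\begin{enumerate}[(a)]
\item $|d_i-d|\le d^{0.6}$ and $e(\{i\},G_k)=(b_{c_ik}\pi_k+o(1))d$.
\item $\|A-P\|\le C\sqrt d$.
\item $e(S,S')\le(1+d^{-0.01})P(S,S')+d^{0.12}(|S|+|S'|)$.
\item $X(S):=\sum_j\big(e(S,\{j\})-1\big)_+\le C|S|(d^2|S|/n+\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $|G_k|$ and part (a) follow from Chernoff's inequality, since $d^{0.2}\ge\log^2n$.

Theorem 5.2 of \citet{lr} states that $\|A-\E A\|\le C\sqrt{d'}$ with probability at least $1-1/n$, if the edges are independent with probabilities at most $d'/n$ and $d'\ge\log n$. Applying it given the labels yields (b).

Bernstein's inequality and a union bound give
\[
e(S,S')\le P(S,S')+C\sqrt{P(S,S')x}+Cx,\qquad x=(|S|+|S'|)\log n,
\]
for all $S,S'$. This implies (c), because $\log n\le d^{0.1}$.

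The same bound shows that the nodes $j\in S$ contribute at most $e(S,S)\le C|S|(d|S|/n+\log n)$ to $X(S)$. Reveal the edges from $S$ to its complement, one node of $S$ at a time. The rest of $X(S)$ counts the edges that end at a node reached before. Under (a), there are at most $2d|S|^2$ opportunities for such an edge. The number of successes in the first $2d|S|^2$ opportunities is dominated by a binomial variable of mean at most $2\rho d^2|S|^2/n$. Chernoff's inequality and a union bound give (d).
\end{proof}

Lemmas \ref{lem:cut}--\ref{lem:second} are deterministic on this event. By (a) and (b), every submatrix of $M$ satisfies
\begin{equation}\label{eq:sub}
\|M_{S,S'}\|\le C\big(d^{-1/2}+\sqrt{|S||S'|}/n\big).
\end{equation}
Also, $Q_{ij}=(1+o(1))/d$ on edges. Hence every nonnegative unit vector $u$ satisfies
\begin{equation}\label{eq:star}
\|Mu\|^2\ge\sum_j u(j)^2\sum_iQ_{ij}^2=(1+o(1))/d .
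\end{equation}

\begin{lemma}\label{lem:cut}
Let $\sigma=L(z)^Tz$. Entries kept by $L$ satisfy $z_i^2\ge\eta\sigma-\eta^2/4$, and discarded entries satisfy $z_i^2\le\eta\sigma+\eta^2/4$.

In the first stage, $\sigma_t\ge c/d$ for all $t\ge1$. Consequently, update $t$ cuts at level $(1+o(1))\sqrt{\eta\sigma_t}$, the nonzero entries of $u_t$ are at least $(1-o(1))\sqrt{\eta/\sigma_t}$, and $\eta N_t\le(1+o(1))\sigma_t$.
\end{lemma}

\begin{proof}
We have $\sigma=\|z^{(r)}\|$. The first two inequalities follow by rearranging $g(r)\ge g(r-1)$ and $g(r)\ge g(r+1)$. When $r=1$, the first is simply $(\sigma-\eta/2)^2\ge0$. By (\ref{eq:star}),
\[
(1-o(1))/d\le\|Mu_{t-1}\|^2\le\sigma_t^2+a\sigma_t+a^2/(4n).
\]
Thus $\sigma_t\ge c/d$, so $\eta=o(\sigma_t)$, and the remaining claims follow.
\end{proof}

Put $\tau=d^{1/4}n^{-1/2}$ and $R=d^{3/8}$. Call an entry of a nonnegative unit vector $u$ \emph{heavy} if it exceeds $R\tau$. There are at most $(R\tau)^{-2}=o(n/\sqrt d)$ heavy entries. Let $h_u$ be their Euclidean norm, and put
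\[
l_u=\sqrt{1-h_u^2},\qquad y_u=\sqrt d\,\|u\|_0/n .
\]
Call $v$ \emph{balanced} if $\sum_{i\in G_k}v(i)=(\pi_k+o(1))\|v\|_1$ for every $k$.

The next lemma splits pairs of entries according to their sizes, in the spirit of \citet{fks}. We need the exact coefficient of $h_u+h_v$.

\begin{lemma}\label{lem:key}
Uniformly over nonnegative unit vectors with $y_u,y_v$ bounded by a fixed constant,
\[
\sqrt d\,u^TMv\le\rho\sqrt{y_uy_v}\,l_ul_v+h_u+h_v+o(1).
\]
If $v$ is balanced, $\rho$ can be replaced by $1$.
\end{lemma}

\begin{proof}
Let $U_s=\{i:u(i)>s\}$ and $U'_t=\{j:v(j)>t\}$. Then
\[
u^TAv=\int_0^\infty\!\!\int_0^\infty e(U_s,U'_t)\,ds\,dt,\qquad \int_0^\infty s|U_s|\,ds=\frac12,
\]
and $\int|U_s|\,ds=\|u\|_1=O(1/\tau)$. We split the quadrant into three regions.

On the region where $s\le R\max(t,\tau)$ and $t\le R\max(s,\tau)$, apply Lemma \ref{lem:graph}(c). The integral of $|U_s|$ over this region is at most $R\int(s+\tau)|U_s|\,ds=O(R)$, and the same holds for $|U'_t|$. The region contributes at most $(1+o(1))u^TPv+O(d^{0.495})$.

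On the region where $s>R\max(t,\tau)$, use
\[
e(U_s,U'_t)\le\#\{j\in U'_t:\ j\text{ has a neighbor in }U_s\}+X(U_s).
\]
Let $m_j$ be the largest heavy entry of $u$ at a neighbor of $j$, or zero if there is none. The first term integrates to at most
\[
\sum_jv(j)m_j\le\Big(\sum_jm_j^2\Big)^{1/2}\le h_u\sqrt{\max_id_i}.
\]
Since $|U_s|\le(R\tau)^{-2}$, Lemma \ref{lem:graph}(d) gives $X(U_s)\le Cd^{3/4}|U_s|$. Its integral over $t<s/R$ is $O(d^{3/8})$. The third region is symmetric to the second.

We have $u^TPv\le\rho(d/n)\|u\|_1\|v\|_1=O(\sqrt d)$. For balanced $v$, assumption (A2) replaces $\rho$ by $1+o(1)$. Adding the three regions gives
\[
\sqrt d\,u^TMv\le u^TPv/\sqrt d+h_u+h_v+o(1).
\]
To finish, use $\|u\|_1\le l_u\sqrt{\|u\|_0}+1/(R\tau)=(l_u\sqrt{y_u}+1/R)/\tau$ and the same bound for $v$.
\end{proof}

Write $y=(y_u+y_v)/2$. Since $l_ul_v\le1-(h_u^2+h_v^2)/2$, the lemma gives
\begin{equation}\label{eq:F}
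\sqrt d\,F(u,v)\le\rho y\Big(1-\frac{h_u^2+h_v^2}{2}\Big)+h_u+h_v-ay+o(1).
\end{equation}

\begin{lemma}\label{lem:trap}
Fix $y>0$ and $\epsilon>0$. Suppose that at some time $t\ge1$,
\[
N_{t-1}+N_t\le\frac{2yn}{\sqrt d}\qquad\text{and}\qquad\sqrt d\,F_t\ge(\rho-a)y+\frac1{\rho y}+\epsilon .
\]
Then both inequalities hold at all later times.
\end{lemma}

\begin{proof}
Let $N^*=\lfloor2yn/\sqrt d\rfloor$. We have $h-\rho yh^2/2\le1/(2\rho y)$ for all $h$. By (\ref{eq:F}), every nonnegative pair with $\|u\|_0+\|v\|_0=N^*$ therefore has $F(u,v)<F_t$.

Suppose that $N_t+N_{t+1}>N^*$, and put $r=N^*-N_t$. Then $N_{t-1}\le r<N_{t+1}$. For $z=Mu_t$, the concave function (\ref{eq:g}) is maximized at $N_{t+1}$. Hence
\[
g(r)\ge g(N_{t-1})\ge u_{t-1}^Tz-\eta N_{t-1}/2 .
\]
The pair $(z^{(r)}/\|z^{(r)}\|,u_t)$ then has total support size $N^*$ and objective at least $F_t$, a contradiction. Since $F_{t+1}\ge F_t$, the lemma follows by induction.
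\end{proof}

The next lemma uses the walk count behind the Alon--Boppana bound; see \citet{hlw}.

\begin{lemma}\label{lem:grow}
For each $\epsilon\in(0,1]$ there is an integer $J$ with the following property. If $u_t(i)\ge d^{J+1}/\sqrt n$ and $\sigma_{t+1},\dots,\sigma_{t+2J}\le\bar\sigma:=(2-\epsilon)/\sqrt d$, then $u_{t+2J}(i)\ge2u_t(i)$.
\end{lemma}

\begin{proof}
Choose $J$ so that the Catalan number $\mathrm{Cat}_J$ is at least $3(2-\epsilon)^{2J}$. Let $\mathbf e_i$ be the $i$th coordinate vector. We claim that
\[
u_{t+k}\ge u_t(i)\bar\sigma^{-k}Q^k\mathbf e_i\quad\text{entrywise},\qquad 0\le k\le2J.
\]
If this holds for some $k<2J$, then $Mu_{t+k}\ge u_t(i)\bar\sigma^{-k}Q^{k+1}\mathbf e_i$. Every nonzero entry on the right is at least $u_t(i)\bar\sigma^{-k}(2d)^{-k-1}\ge c\sqrt{d/n}$. This is above the cut in Lemma \ref{lem:cut}, so the claim holds for $k+1$.

Counting closed walks in the universal covering tree gives at least $\mathrm{Cat}_J(\min_jd_j-1)^J$ closed walks of length $2J$ at $i$. Hence $(Q^{2J})_{ii}\ge(1-o(1))\mathrm{Cat}_J\,d^{-J}\ge2\bar\sigma^{2J}$.
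\end{proof}

\begin{lemma}\label{lem:second}
Suppose that the second stage starts from nonnegative unit vectors supported in a set $U_0$ with $|U_0|\le8n/\sqrt d$. Then all its iterates together use at most $n/\sqrt d$ nodes outside $U_0$.
\end{lemma}

\begin{proof}
Suppose not, and consider the updates up to and including the first violation. Let $U$ be the union of $U_0$ and all supports before that violation, so $|U|\le9n/\sqrt d$.

In each of these updates, $\sigma=L(z)^Tz$ lies in $[1,4]$. The upper bound follows from $\|z\|\le4$. For the lower bound, the membership vector appearing in $z$ has inner product at least $2$ with $z$ and penalty $o(1)$. Its nonzero entries are much larger than $\sqrt\eta$, so Lemma \ref{lem:cut} shows that its support is kept. Thus the supports of $u^k$ increase with $k$, and so do those of $v^k$.

Order the nodes by their time of entry into the support of $u^k$. At the $j$th node, every $\widehat u^{\,k}$ is at most $2/\sqrt j$. The entrywise maximum $\bar u$ of these membership vectors therefore has norm $O(\sqrt{\log n})$. Define $\bar v$ in the same way.

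Let $w$ be the entrywise maximum of all iterates before the violation. It is supported on $U$. Since $\sigma\ge1$,
\[
w\le u^0+v^0+Mw+2\bar u+2\bar v\qquad\text{on }U .
\]
By (\ref{eq:sub}), $\|M_{U,U}\|=o(1)$, so $\|w\|=O(\sqrt{\log n})$.

When a node $i\notin U_0$ is first used, the membership vector vanishes at $i$. Lemma \ref{lem:cut} then gives $(Mw)(i)^2\ge\eta/2$. Summing over $\lfloor n/\sqrt d\rfloor$ such nodes and applying (\ref{eq:sub}) yields $c/\sqrt d\le C(\log n)/d$. This contradicts $d\ge\log^{10}n$.
\end{proof}

We now prepare for the constant start. For the next two lemmas, assume $d\le\exp(\log^{1/20}n)$, and put
\[
\kappa=\log^7d,\qquad T=\lceil\log^{16}d\rceil .
\]
Then $d^{CT}=n^{o(1)}$ for every constant $C$. Call a quantity \emph{negligible} if it is at most $\exp(-c\log^3d)$.

Give the nodes independent marks, uniform on $\{1,\dots,n^3\}$. They are distinct with high probability. Since the model is exchangeable, we may break ties in favor of larger marks instead of by index.

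A \emph{cutoff} is a pair consisting of a positive value and a mark. Given a sequence of cutoffs, with values $\theta_1,\theta_2,\dots$, define a process on any marked graph as follows. Set $x_0\equiv1$. Set $x_t(i)=(Mx_{t-1})(i)$ if this value and the mark of $i$ are lexicographically at least the $t$th cutoff, and set $x_t(i)=0$ otherwise. The vector $(\sqrt{d_i})$ is an eigenvector of $M$ with eigenvalue $1+2n^{-1/2}$. Hence $x_t\le2$ and $Mx_t\le2$ for $t\le T$, provided all degrees lie in $\mathcal I=[d-d^{0.6},d+d^{0.6}]$.

The actual run is of this form, with each cutoff taken from the last node kept. For that run,
\begin{equation}\label{eq:norm}
u_t=x_t/\|x_t\|,\qquad \|x_t\|=\sqrt n\,\sigma_1\cdots\sigma_t\ge\sqrt n\,(c/d)^t .
\end{equation}
Given the earlier cutoffs, each cutoff up to time $T$ is determined by one marked ball of radius $T+2$. Such a ball has $n^{o(1)}$ nodes, and so has $\exp(n^{o(1)})$ possible isomorphism types. Thus, on the event of Lemma \ref{lem:graph}, the first $T$ cutoffs belong to a deterministic list of $\exp(n^{o(1)})$ sequences, whatever the value of $a$.

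Let $\mathbb T$ be a marked Galton--Watson tree with root $o$. The root has degree $\mathrm{Poisson}(d)$, and each other node has degree $1+\mathrm{Poisson}(d)$, in both cases conditioned to lie in $\mathcal I$. The following is a uniform version of the usual coupling with a tree \citep{mns}.

\begin{lemma}\label{lem:local}
Let $\mathcal F$ be a deterministic family of $\exp(n^{o(1)})$ functions of marked rooted balls of radius $T+2$, with values in $[0,2]$. Write $f(i)$ for the value of $f$ on the ball around $i$. With high probability, for all $k$ and all $f\in\mathcal F$,
\[
\Big|\frac1{|G_k|}\sum_{i\in G_k}f(i)-\E_{\mathbb T}f(o)\Big|\le n^{-1/30}.
\]
\end{lemma}

\begin{proof}
Condition on labels with community sizes as in Lemma \ref{lem:graph}. Split each $G_k$ into groups of between $n^{0.1}$ and $2n^{0.1}$ nodes. Explore the balls around one group breadth first. Abandon the exploration if a degree falls outside $\mathcal I$ or a new edge joins two discovered nodes. At most $n^{0.1+o(1)}$ nodes are explored.

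Given the history, the number of new neighbors of a node is a sum of independent Bernoulli variables with parameters $O(d/n)$. By (A2), its mean is $d+O(dn^{-0.4})$, whatever the label of the node. Its law is therefore within $n^{-0.4+o(1)}$ of $\mathrm{Poisson}(d)$ in total variation. An edge to a discovered node has probability at most $n^{-0.9+o(1)}$. A Poisson degree leaves $\mathcal I$ with probability at most $\exp(-c\log^2n)$. So the balls of the group can be coupled with independent copies of $\mathbb T$, with failure probability at most $n^{-0.3+o(1)}$.

By Hoeffding's inequality, the largest deviation of the group average over $\mathcal F$ has expectation at most $n^{-0.05+o(1)}$. Average over the groups and apply Markov's inequality.
\end{proof}

The main difficulty in the shrinking phase is feedback. A node influences its neighbors, which then influence it. The next lemma shows that this effect is small as long as a typical node has many neighbors in the support. As in the dynamic cavity method \citep{km}, we replace a parent by a source with a prescribed trajectory. We then show that the strongest source can be imitated by changing a few children, which hardly alters their joint law.

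\begin{lemma}\label{lem:tree}
Let $0\le t\le\log d$. Fix cutoffs for which $q_s=\PP(x_s(o)>0)$ on $\mathbb T$ satisfies $q_s\ge\kappa/(2d)$ for $1\le s\le t$, and $\sum_{s=1}^tq_s\le0.4$.
\begin{enumerate}[(a)]
\item There is a number $\zeta>0$ such that $(Mx_t)(o)=(1+O(1/\log d))\zeta$, except with negligible probability.
\item For each integer $\nu\le d/2$, the probability that $x_t>0$ at $\nu$ or more neighbors of $o$ is at least $d^{-\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a capped process $\tilde x$ by the same rule, except that a value kept at time $s\ge1$ is lowered to $2\theta_s$ if it is larger. Say that node $j$ \emph{emits} $\tilde x_s(j)/\sqrt{d_j}$ at time $s$. Every emission lies between $\gamma_s^-$ and $\gamma_s^+$, where
\[
\gamma_0^\pm=(d\mp d^{0.6})^{-1/2},\qquad \gamma_s^-=0,\quad \gamma_s^+=2\theta_s\gamma_0^+\quad(s\ge1).
\]
With degrees fixed, a node depends on its neighbors only through the sums of their emissions, and all updates are nondecreasing. In particular, $\tilde x\le x$.

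A \emph{branch} is a copy of the subtree below a child of the root, including that child as its top node. The degree of the top node counts the edge to its parent. Let $\tilde x_s^\pm$ be the state of the top node when the parent is replaced by a source emitting $\gamma^\pm$. These variables depend only on the branch, and they bracket the true capped state.

Put $\delta=1/\log d$ and $\zeta_s=\E\tilde x_s(o)$. We prove the following for $s\le t$ by induction.
\begin{enumerate}
\item[(I)] At any given node, the cap acts at time $s$ with negligible probability.
\item[(II)] $\E\tilde x_s^\pm=(1+O(\delta))\zeta_s$ and $\PP(\tilde x_s^\pm>0)=(1+O(\delta))q_s$.
\item[(III)] At any given node $j$, $(M\tilde x_s)(j)=(1+O(\delta))\zeta_s$, except with negligible probability.
\end{enumerate}
All three are immediate for $s=0$, with $q_0=1$. The constants will not accumulate, because the estimates in (II) and (III) use only crude consequences of the earlier statements.

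\emph{Proof of (I).} Take a union bound in (I) over earlier times and over the $\exp(O(\log^2d))$ nodes within distance $s$ of $o$. It shows that $(Mx_{s-1})(o)=(M\tilde x_{s-1})(o)$, except with negligible probability. This variable is concentrated by (III), and it passes the cutoff with probability $q_s\in[\kappa/(2d),0.4]$. Hence $\theta_s=(1+o(1))\zeta_{s-1}$. Now (III) at time $s-1$ implies (I) at time $s$. It also follows that $\PP(\tilde x_s(o)>0)$ differs negligibly from $q_s$.

\emph{Proof of (II).} Consider the following classes of branches:
\begin{align*}
E_0&=\{\text{top degree}\le d-\sqrt d\},\\
E_p&=\{\tilde x_p^->0\},\qquad 1\le p<s,\\
E_*&=\{\text{top degree}\ge d,\ \text{and }\tilde x_p^+=0\text{ for }1\le p<s\}.
\end{align*}
The central limit theorem and (II) at earlier times give
\[
\PP(E_0)\ge0.1,\qquad \PP(E_p)\ge\kappa/(3d),\qquad \PP(E_*)\ge0.5-0.4-o(1)\ge0.05 .
\]

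Condition on the mark and degree of a top node, and let $Y_1,\dots,Y_m$ be the independent branches below it. Let $f^\pm$ be either $\tilde x_s^\pm/(2\theta_s)$ or $\mathbf 1\{\tilde x_s^\pm>0\}$. These are symmetric functions of $Y_1,\dots,Y_m$ with values in $[0,1]$. Let $H_1,\dots,H_r$ be a list containing $\lceil d^{0.2}\rceil$ copies of $E_0$ and three copies of each $E_p$. We claim that
\begin{equation}\label{eq:swap}
\E[f^+\mid Y_1,\dots,Y_r\in E_*]\le\E[f^-\mid Y_1\in H_1,\dots,Y_r\in H_r].
\end{equation}

Use the same $Y_{r+1},\dots,Y_m$ on both sides, and compare the total emission of the source and the first $r$ branches. At a time $1\le p<s$, the total on the left is $\gamma_p^+$. On the right it is at least $3\theta_p\gamma_0^->\gamma_p^+$. At time $0$, the total on the left is at most $(r+1)d^{-1/2}+O(d^{-0.9})$. A branch in $E_0$ emits at least $d^{-1/2}+1/(2d)$ at time $0$. So the total on the right is at least
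\[
(r+1)d^{-1/2}+d^{-0.8}/2-O(sd^{-0.9}),
\]
which is larger. Monotonicity proves (\ref{eq:swap}).

We next remove the conditioning. For any symmetric $f$,
\[
\E[f\mid Y_1\in H_1,\dots,Y_r\in H_r]=\E[fZ],
\]
where
\[
Z=\frac{\#\{\text{distinct }(i_1,\dots,i_r):\ Y_{i_l}\in H_l\text{ for all }l\}}{m(m-1)\cdots(m-r+1)\prod_l\PP(H_l)} .
\]
Define $Z_*$ in the same way for the list $E_*,\dots,E_*$. Let $\mathcal R$ be the symmetric event on which the numbers of branches in $E_0$ and $E_*$ are within a factor $1\pm d^{-0.4}$ of their unconditional means, and the number in each $E_p$ is within a factor $1\pm\delta^2$ of its unconditional mean.

Since $\delta^4\kappa=\log^3d$, Chernoff's inequality shows that $\PP(\mathcal R^c)$ is negligible. This remains true given $Y_l\in H_l$ for all $l\le r$. Indeed, the branches remain independent, and the means for $E_0$ and $E_*$ move by at most $r=o(d^{0.6})$. The mean for $E_p$ moves by at most $3s+11r\PP(E_p)=o(\delta^2m\PP(E_p))$. On $\mathcal R$,
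\[
Z\le(1+d^{-0.4})^{r}(1+\delta^2)^{3s}(1+O(r^2/m))=1+O(\delta),\qquad Z_*\ge1-O(d^{-0.2}).
\]
Applying these identities to $f^\pm\mathbf 1_{\mathcal R}$ in (\ref{eq:swap}) gives $\E f^+\le(1+O(\delta))\E f^-$, up to a negligible additive error.

The corresponding expectation for a root of the same degree and mark lies between $\E f^-$ and $\E f^+$, because one of its branches can play the role of the parent. The degree laws of a root and of a top node have likelihood ratio $1+O(d^{-0.4})$. Average over degrees and marks. The averaged root expectation is at least $\kappa/(5d)$, which absorbs the additive error. This proves (II).

\emph{Proof of (III).} Given the degree of $j$, the sum of the states of its children is bracketed by two sums of independent copies of $\tilde x_s^\pm$. Each term lies in $[0,2\theta_s]$ and has mean $(1+O(\delta))\zeta_s$, where $\zeta_s\ge\theta_s\kappa/(3d)$. Both sums have relative error $O(\delta)$, except with probability $\exp(-c\delta^2\kappa)$. The parent of $j$ and the diagonal of $M$ contribute $O(\theta_s/d)=O(\zeta_s/\kappa)$. This proves (III).

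Part (a) follows from (III) and a union bound in (I). For (b), the first $\nu$ branches of the root independently have $\tilde x_t^->0$, each with probability at least $1/d$ by (II).
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Put $r_k=|S\cap G_k|/n$. Lemma \ref{lem:graph} gives $W(S)=P(S,S)+O(\sqrt d\,|S|)$ and $V(S)=(1+o(1))d|S|$. Hence, uniformly in $S$ and in $a\ge0$,
\begin{equation}\label{eq:pop}
\psi(S)=\frac{\sum_{k,l}(b_{kl}-a)r_kr_l}{\sum_kr_k}+o(1).
\end{equation}
The ratio extends continuously to $r=0$. For $a\in(a_0,\rho)$, all coefficients are negative except the diagonal ones with $b_{kk}=\rho$. The ratio is therefore at most $(\rho-a)\max\{r_k:b_{kk}=\rho\}$, with strict inequality if two coordinates are positive. By compactness, any maximizer $S$ satisfies $|S\Delta G_k|=o(n)$ for some $k$ with $b_{kk}=\rho$. Moreover, $\psi(S)=(\rho-a)\pi_k+o(1)$.

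Including a node $i$, as opposed to excluding it, changes $W/V$ by
\[
\frac{2e(\{i\},S)/d-\rho\pi_k+o(1)}{\pi_kn}.
\]
Comparing with $\eta$, optimality forces $e(\{i\},S)/d\ge\pi_k(\rho+a)/2-o(1)$ for $i\in S$. It forces $e(\{i\},S)/d\le\pi_k(\rho+a)/2+o(1)$ for $i\notin S$. In contrast, $e(\{i\},G_k)/d$ equals $\rho\pi_k+o(1)$ on $G_k$ and is at most $a_0\pi_k+o(1)$ elsewhere.

Thus every node of $E=S\Delta G_k$ has at least $cd$ neighbors in $E$. Lemma \ref{lem:graph}(b) gives $e(E,E)\le|E|(C\sqrt d+\rho d|E|/n)=o(d)|E|$. Hence $E$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:local} to the following functions, for every cutoff sequence in the deterministic list and every $t\le T$: the value $\min(x_t,2)$, the indicator of $x_t>0$, and the indicators of the events in Lemma \ref{lem:tree} whenever its hypotheses hold. We work on the resulting event and on that of Lemma \ref{lem:graph}. Neither event depends on $a$.

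By (\ref{eq:norm}), $\|x_t\|_1\ge\|x_t\|^2/2\ge n^{1-o(1)}$ for $t\le T$. Hence $u_t$ is balanced for all $t\le T$. Similarly, $N_t\ge n^{1-o(1)}$, so $|S_t\cap G_k|=(\pi_k+o(1))N_t$ for $t\le T$.

\emph{Step 1: the support shrinks.} Let $t_0$ be the first time at which $N_t<\kappa n/d$. We show by induction that, for $1\le t\le t_0$,
\begin{equation}\label{eq:shrink}
N_t=(1+o(1))\frac{N_{t-1}}{a^2},\qquad \sigma_t=(1+o(1))\frac{N_{t-1}}{an},\qquad \Big\|u_t-\frac{\mathbf 1_{S_t}}{\sqrt{N_t}}\Big\|=o(1).
\end{equation}

Suppose that this holds up to a time $t<t_0$. Then $N_s\le3.9^{-s}n$ for $s\le t$, so $t+1\le\log d$. Since $q_s=N_s/n+O(n^{-1/30})$, the hypotheses of Lemma \ref{lem:tree} hold. All but a negligible fraction of the entries of $Mu_t$ therefore agree up to a factor $1+O(1/\log d)$.

By (\ref{eq:norm}), every entry of $Mu_t$ is at most $\exp(O(\log^2d))/\sqrt n$. So the exceptional entries have negligible Euclidean norm. Also, $\|Mu_t\|_1=(1+o(1))\|u_t\|_1=(1+o(1))\sqrt{N_t}$. The other entries thus equal $(1+o(1))\sqrt{N_t}/n$. Uniformly in $r$, the function (\ref{eq:g}) becomes
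\[
g(r)=(1+o(1))\frac{\sqrt{rN_t}}n-\frac{ar}{2n}+o(1/d).
\]
Its maximizer is $(1+o(1))N_t/a^2$, and (\ref{eq:shrink}) follows at time $t+1$. The errors do not accumulate, since Lemma \ref{lem:tree} supplies the flatness of $u_{t+1}$ afresh at each step.

Finally, $u_t^Tu_{t-1}\le\sqrt{N_t/N_{t-1}}+o(1)\le1/2+o(1)$. This proves (i).

\emph{Step 2: large entries appear.} Fix $\mu_0\in(0,1/(4\rho)]$. The function
\[
\varphi(\mu)=\frac{2\sqrt{1-\mu}}{1-\mu^2/2}
\]
is continuous on $[0,1]$. It is less than $2$ for $\mu>0$, since then $\sqrt{1-\mu}<1-\mu/2\le1-\mu^2/2$. Choose $\epsilon\in(0,\mu_0]$ such that $\varphi<2-2\epsilon$ on $[\mu_0,1]$. Take $J$ and $\bar\sigma$ from Lemma \ref{lem:grow}.

Put $t_1=t_0-4J-5$. This is positive, because $a\le a_+$ forces $t_0\to\infty$. By (\ref{eq:shrink}), $\sigma_s\le\sigma_*:=C\kappa/d$ for $t_1\le s\le t_0$. At these times every entry of size at least $2\sqrt{\eta\sigma_*}$ is kept.

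Let $\nu=\lceil8(d\sigma_*)^2\rceil=O(\log^{14}d)$. By Lemmas \ref{lem:local} and \ref{lem:tree}(b), at least $nd^{-\nu}/2$ nodes have $\nu$ or more neighbors in $S_{t_1}$. For such a node $i$, Lemma \ref{lem:cut} gives
\[
(Mu_{t_1})(i)\ge\frac\nu{2d}\sqrt{\eta/\sigma_*}\ge4d\sigma_*\sqrt{\eta\sigma_*}.
\]
This entry is kept, so $u_{t_1+1}(i)\ge4d\sqrt{\eta\sigma_*}\ge n^{-1/2}$.

Suppose that $u_s(i)\ge4d\sqrt{\eta\sigma_*}$, where $t_1<s\le t_0-2$. Every neighbor of $i$ receives at least $u_s(i)/(2d)$ and is kept. Hence $(Mu_{s+1})(i)\ge u_s(i)/(2d\sigma_*)$, which is also kept. It follows that
\[
u_{s+2}(i)\ge\frac{u_s(i)}{2d\sigma_*^2}\ge\sqrt d\,u_s(i).
\]
After $2J+2$ repetitions, $u_{t_0}(i)\ge d^{J+1}/\sqrt n$.

\emph{Step 3: the objective rises above the barrier.} Let $t_*$ be the first time after $t_0$ with $\sigma_t>\bar\sigma$. Until then, Lemma \ref{lem:grow} doubles the entries found in Step 2 every $2J$ updates. Their squared norm starts above $d^{-\nu}/2$ and cannot exceed $1$. Thus $t_*=O(\log^{15}d)\le T$.

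For $t_0\le t<t_*$, Lemma \ref{lem:cut} gives $N_t\le(1+o(1))n/\sqrt d$. Put $u=u_{t_*}$, $v=u_{t_*-1}$ and $\beta=\sqrt d\,\sigma_{t_*}>2-\epsilon$. By Lemma \ref{lem:cut} and (\ref{eq:sub}),
\[
(1-o(1))ay_u\le\beta\le C(1+\sqrt{y_uy_v}).
\]
So $y_u$ and $\beta$ are bounded.

All nonzero entries of $u$ and $v$ are at least $(1-o(1))\sqrt{\eta/\sigma_{t_*}}$, and only $o(n/\sqrt d)$ of them are heavy. Therefore
\[
ay_u\le\beta l_u^2+o(1),\qquad ay_v\le\beta l_v^2+o(1).
\]
Put $\mu=(l_u^2+l_v^2)/2$. Since $v$ is balanced and $a\ge2$, Lemma \ref{lem:key} gives
\[
\beta\le\beta\mu^2/2+2\sqrt{1-\mu}+o(1).
\]
That is, $\beta\le\varphi(\mu)+o(1)$. Hence $\mu\le\mu_0$ and $\beta\le2+o(1)$. It follows that
\[
\frac{y_u+y_v}2\le\mu_0+o(1)<\frac1\rho,\qquad \sqrt d\,F_{t_*}\ge\beta(1-\mu)-o(1)\ge2-4\mu_0\ge2-\frac1\rho .
\]

\emph{Step 4: the iterates are trapped.} Apply Lemma \ref{lem:trap} with $y=1/\rho$. The barrier level is $2-a/\rho\le2-2/\rho$, so $N_{t-1}+N_t\le2n/(\rho\sqrt d)$ for all $t\ge t_*$. For these times, (\ref{eq:F}) with $\rho y\le1$ gives
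\[
2-4\mu_0\le\sqrt d\,F_t\le2+o(1).
\]
Since $\mu_0$ can be arbitrarily small, (ii) follows. Part (iii) follows from (ii) and Lemma \ref{lem:second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seed}]
In (i) and (ii) it suffices to treat the first stage, by Lemma \ref{lem:second}.

(i) Apply Lemma \ref{lem:grow} with $\epsilon=\min\{1,a_-/(2\rho)\}$, and suppose that $N_0\le n/d^{2J+3}$. The entries of $u_0$ below $d^{J+1}/\sqrt n$ have squared norm at most $1/d$. The other entries cannot all double, so $\sigma_t>\bar\sigma$ for some $t\le2J$. Up to that time, every support has size at most $(2d)^{2J}N_0=o(n/\sqrt d)$. Hence $\sqrt d\,F_t\ge2-\epsilon-o(1)$, and Lemma \ref{lem:trap} applies with $y=1/\rho$.

(ii) The vector $Mu_0$ has at most $2dN_0\le2n/(C\sqrt d)$ nonzero entries. By (\ref{eq:star}), $\sqrt d\,F_1\ge1-2a_+/C-o(1)$. At $y=2/\rho$, the barrier level is at most $2(1-a_-/\rho)+1/2<1$. Lemma \ref{lem:trap} therefore applies at time $1$ if $C$ is large.

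(iii) We may assume that $\omega\le d^{1/4}$. Put $m_t=n^{-1}(\sum_{i\in G_1}u_t(i))^2$, so that $m_t\le|G_1|/n$. Suppose that
\begin{equation}\label{eq:pure}
m_t\ge\omega/\sqrt d,\qquad \sum_{i\notin G_1}u_t(i)\le\omega^{-1}\sum_{i\in G_1}u_t(i),
\end{equation}
as is true for $t=0$. By Lemma \ref{lem:graph}, $Mu_t=w+\xi$, where $w(i)=(b_{c_i1}+o(1))\sqrt{m_t/n}$ and $\|\xi\|=O(m_t/\omega)$.

The norms $\|(Mu_t)^{(r)}\|$ and $\|w^{(r)}\|$ differ by at most $\|\xi\|$. For $r\le|G_1|$, we have $\|w^{(r)}\|=(1+o(1))\rho\sqrt{m_tr/n}$. Beyond $|G_1|$, the increments of $\|w^{(r)}\|$ are at most $(a_0^2/\rho+o(1))/(2n)$, and $a_0^2/\rho<a$. Maximizing (\ref{eq:g}) gives
\[
\frac{N_{t+1}}n=(1+o(1))\min\Big\{\frac{\rho^2m_t}{a^2},\pi_1\Big\},\qquad \sigma_{t+1}=(1+o(1))\rho\sqrt{\frac{m_tN_{t+1}}n}.
\]

In particular, $\sigma_{t+1}\ge(1-o(1))\rho m_t$, so every kept entry is at least $(1-o(1))\sqrt{a\rho m_t/n}$. Since $\sqrt{a\rho}>a_0$, a kept entry outside $G_1$ is $O(|\xi(i)|)$. There are thus $O(nm_t/\omega^2)$ such entries, and their sum is $O(\sqrt n\,m_t^{3/2}/\omega^2)$. The kept entries in $G_1$ sum to $(1+o(1))\rho N_{t+1}\sqrt{m_t/n}$, which has order $\sqrt n\,m_t^{3/2}$.

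Hence (\ref{eq:pure}) holds at time $t+1$, with $m_{t+1}=(1+o(1))N_{t+1}/n$. Since $\rho>a$, the sequence $m_t$ reaches $\pi_1+o(1)$ within $O(\log d)$ updates and stays there. From then on, $S_t$ has $(\pi_1+o(1))n$ nodes, of which $o(n)$ lie outside $G_1$.
\end{proof}

\end{document}
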